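# The Sharp Adversarial Sensitivity of Laplace Learning on Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known robustness certificate for graph Laplacian (GL) learning on random geometric graphs bounds the effect of an attack by the statistical error of the method, however small the attack is. We ask how far a small attack can actually move a prediction. Let the graph have a smooth kernel, length scale $\varepsilon$, about $k$ neighbors per node and a low label rate $\beta$. If every point may move by $r\le c\varepsilon$, the worst change is of exact order
$$r\log\frac1\beta+\frac{r}{\beta\sqrt k}+\frac{r^2}{\varepsilon\sqrt\beta}.$$
Each term is attained by a different attack. For the first term we find the exact constant and an asymptotically optimal attack in closed form. We also prove that degree normalization removes this term.

**Keywords:** Graph Laplacian; Semi-supervised learning; Adversarial sensitivity; Singular integrals

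## 1 Introduction

Consider feature vectors $\Omega_N=\{x_i\}_{i=1}^N\subset\mathbb R^d$, and suppose that a label $\ell(x)\in\mathbb R$ is known at the points of a subset $\Gamma_N$. Given symmetric weights $\mathbf W_{x,y}\ge0$, Laplace learning (Zhu et al., 2003) predicts the remaining labels by solving
$$\text{minimize }\sum_{x,y\in\Omega_N}\mathbf W_{x,y}\,(u(x)-u(y))^2\quad\text{subject to }u=\ell\text{ on }\Gamma_N.\tag{1}$$
The GL classifier thresholds $u$ at $1/2$. On a geometric graph the weights are functions of $(x-y)/\varepsilon$, so an adversary who moves the points also changes the graph.

Thorpe and Wang (2021) certified this method against such an adversary. If a fraction $\beta$ of the points is labeled and each point moves by at most $r\le c\sqrt\beta\,\varepsilon$, they show that interior predictions change by at most $C\varepsilon\beta^{-1/2}\log(\sqrt\beta/\varepsilon)$. Their proof compares both the clean and the attacked solution with $\ell$. The bound therefore does not decrease with $r$, and it certifies no prediction whose distance from $1/2$ is below the statistical error bound.

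In this paper we compare the two solutions directly and ask: *by what factor does Laplace learning amplify a small adversarial displacement of the data?*

### 1.1 Our Contribution

We determine the worst-case change up to constants for all $r\le c\varepsilon$. The weights change by an amount of order $r/\varepsilon$ relative to their typical size, and labels propagate over a distance $\varepsilon/\sqrt\beta$. This suggests the answer $r/\sqrt\beta$. That term cancels, and three smaller effects remain.

1. **Steering.** The adversary creates a density gradient at every dyadic scale between $\varepsilon$ and $\varepsilon/\sqrt\beta$ around the target. This gives $r\log(1/\beta)$.
2. **Exploiting the sample.** The adversary moves unlabeled points toward or away from chance clusters of labeled points. This gives $r/(\beta\sqrt k)$, where $k=N\varepsilon^d$.
3. **Layering.** The adversary arranges the points on one side of the target in thin layers, which changes how well that side conducts labels. This gives $r^2/(\varepsilon\sqrt\beta)$.

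The first effect is a truncated Calderón–Zygmund operator applied to the displacements. Its constant depends on neither the kernel nor the density, and it vanishes under the density-removing normalization of Coifman and Lafon (2006). Table 1 summarizes the results.

**Table 1:** Worst-case change of an interior prediction. The last two rows assume $k\ge\beta^{-2}$. The vector $p$ is the gradient of the clean prediction, and $\kappa_d$ is given by (3).

| Weights | Range of $r$ | Worst-case change | Reference |
|---|---|---|---|
| Unnormalized | $r\le c\sqrt\beta\varepsilon$ | $O\big(\frac{\varepsilon}{\sqrt\beta}\log\frac{\sqrt\beta}{\varepsilon}\big)$ | Thorpe and Wang (2021) |
| Unnormalized | $r\le c\varepsilon$ | $\asymp r\log\frac1\beta+\frac r{\beta\sqrt k}+\frac{r^2}{\varepsilon\sqrt\beta}$ | Theorem 2 |
| Unnormalized | $r\le c\sqrt\beta\varepsilon$ | $\kappa_d\lvert p\rvert\, r\log\frac1\beta+O(r)$ | Theorem 5 |
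| Degree normalized | $r\le c\sqrt\beta\varepsilon$ | $O(r)$ | Theorem 5 |

### 1.2 Additional Related Works

We use the attack model of Thorpe and Wang (2021), who adapted the robustness radius of Wang et al. (2018). Their certificate rests on the convergence rates of Calder et al. (2020). Liu et al. (2019) compute feature attacks on label propagation by numerical optimization, and Bojchevski and Günnemann (2019) certify label propagation on a given graph against edge changes.

Stability under displacement of the points has also been studied for Laplacian spectra (García Trillos et al., 2019; Ageev and Aizenbud, 2026) and for graph neural networks (Deberaldini Netto et al., 2026). The eigenvalue bound of García Trillos et al., for example, is linear in the distance error divided by $\varepsilon$. Its analogue here is the bound $r/\sqrt\beta$ of Lemma 12, which is the starting point of our analysis. Cheng and Landa (2022) prove that bi-stochastic normalization is robust to random outlier noise.

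Several of our tools are borrowed. Calder et al. (2022) obtain regularity on data clouds by interpolating graph functions and comparing with a nonlocal continuum operator. Our $L^p$ absorption argument follows Meyers (1963), and our localization uses the exponential weights of Agmon (1982). That mean-zero oscillations affect an effective conductivity at second order is classical for composites (Milton, 2002).

### 1.3 Organization

Section 2 states the results. Section 3 gives the optimal attack and its cost, and Section 4 concludes. The proofs are in the appendices.

### 1.4 Notation

Constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on the dimension, the domain, the density and the kernel. We write $a=O(b)$ for $|a|\le Cb$, and $a\asymp b$ for $cb\le a\le Cb$. The fundamental solution of $-\Delta$ is $\Phi$, so that
$$\nabla^2\Phi(z)=\frac{d\,ee^{\mathsf T}-I}{|S^{d-1}|\,|z|^d},\qquad e=\frac z{|z|}.$$

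## 2 Main Theory

### 2.1 Preliminaries and Assumptions

We work under the following assumptions.

- **(A1)** $d\ge2$, and $\Omega\subset\mathbb R^d$ is open and bounded with Lipschitz boundary.
- **(A2)** The $x_i$ are i.i.d. with a density $\rho$ on $\Omega$ that is Lipschitz and bounded below by a positive constant.
- **(A3)** Each point is labeled independently with probability $\beta$. The label function $\ell:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz.
- **(A4)** The kernel $\eta\in C^\infty(\mathbb R^d)$ is radial, nonnegative and supported in $\overline{B(0,2)}$, with $\eta(0)>0$ and $\int\eta=1$. For $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$ and a fixed $\alpha\in[0,1]$,
$$\mathbf W_{x,y}=\frac{\eta_\varepsilon(x-y)}{\deg(x)^\alpha\deg(y)^\alpha},\qquad\deg(x)=\sum_{y\in\Omega_N}\eta_\varepsilon(x-y).$$
- **(A5)** A parameter $\vartheta$ satisfies $\max\{\sqrt\beta,\ \varepsilon/\sqrt\beta\}\le\vartheta\le\vartheta_0$, where $\vartheta_0$ is a small constant.

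The weights of Thorpe and Wang correspond to $\alpha=0$. One may always take $\vartheta=\vartheta_0$, and then (A5) reads $C\varepsilon^2\le\beta\le c$.

*With high probability* means with probability at least $1-CNe^{-c\vartheta^2N\beta\varepsilon^d}$. The event in question depends on neither $\ell$ nor the attack. We put $k=N\varepsilon^d$, $U_N=\Omega_N\setminus\Gamma_N$ and
$$\Omega'=\Big\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge C_0\frac{\varepsilon}{\sqrt\beta}\log\frac1\varepsilon\Big\},$$
where $C_0$ is a large constant. The solution $u$ of (1) agrees on $U_N$ with its out-of-sample extension
$$\bar u(z)=\frac{\sum_y\eta_\varepsilon(z-y)\deg(y)^{-\alpha}u(y)}{\sum_y\eta_\varepsilon(z-y)\deg(y)^{-\alpha}}.$$

### 2.2 Sensitivity of Semi-Supervised Learning with Graph Laplacian

An *attack of size $r$* replaces each $x\in\Omega_N$ by $\hat x=x+\xi_x$, where $|\xi_x|\le r$. Labeled points keep their labels. The weights and degrees are recomputed, and $\hat u$ denotes the new solution of (1).

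**Definition 1 (Sensitivity).** For $x\in U_N$ let
$$\omega^\pm(x,r;\ell)=\sup\ \pm\big(\hat u(\hat x)-u(x)\big),$$
where the supremum is over attacks of size $r$. Let $\omega=\max\{\omega^+,\omega^-\}$.

**Theorem 2 (Sharp sensitivity of GL regression).** *Assume (A1–A5) with $\alpha=0$. There is $c_0>0$ such that, with high probability, for all $x\in U_N\cap\Omega'$ and $0<r\le c_0\varepsilon$,*
$$\sup_{\operatorname{Lip}(\ell)\le1}\omega(x,r;\ell)\ \asymp\ r\log\frac1\beta+\frac r{\beta\sqrt k}+\frac{r^2}{\varepsilon\sqrt\beta}.\tag{2}$$
*The lower bound holds even if only unlabeled points may move.*

**Remark 3.** Let $\mathcal R_\delta$ be the infimum of the sizes of attacks that change some prediction in $\Omega'$ by more than $\delta$. If $U_N\cap\Omega'\neq\emptyset$, inverting (2) gives
$$\inf_\ell\mathcal R_\delta\asymp\min\Big\{\frac{\delta}{\log(1/\beta)},\ \ \delta\beta\sqrt k,\ \ \beta^{1/4}\sqrt{\delta\varepsilon}\Big\}\qquad\text{for }0<\delta\le\frac{c\varepsilon}{\sqrt\beta}.$$
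The earlier certificate gives no positive radius for any of these tolerances.

**Remark 4.** The earlier certificate needs only $k\asymp\beta^{-1}\log N$ neighbors. At that $k$ the amplification factor is at least $c(\beta\log N)^{-1/2}$. For infinitesimal attacks it falls to its least possible order, $\log(1/\beta)$, exactly when $k\gtrsim(\beta\log(1/\beta))^{-2}$. At low label rates, optimal stability can thus require a much denser graph than consistency does.

The upper bound in (2) follows from an expansion that holds for every attack. Define
$$E(r)=r+\frac r{\beta\sqrt k}+\frac{r^2}{\varepsilon\sqrt\beta},\qquad\kappa_d=\frac1{|S^{d-1}|}\int_{S^{d-1}}\sqrt{1+d(d-2)e_1^2}\ de.\tag{3}$$
For example, $\kappa_2=1$ and $\kappa_3\approx1.38$.

**Theorem 5 (Linear response).** *Assume (A1–A5). With high probability, for every $\ell$, every attack of size $r\le c_0\varepsilon$ and every $x\in U_N\cap\Omega'$,*
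$$\hat u(\hat x)-u(x)=-\frac{2(1-\alpha)}{N\rho(x)}\sum_{\substack{y\in U_N\\ \varepsilon\le|y-x|\le\varepsilon/\sqrt\beta}}\xi_y\cdot\nabla^2\Phi(y-x)\,\nabla\bar u(x)+O(E(r)),\tag{4}$$
*and $|\nabla\bar u(x)|\le C$. Moreover,*
$$\omega^\pm(x,r;\ell)=(1-\alpha)\,\kappa_d\,|\nabla\bar u(x)|\,r\log\frac1\beta+O(E(r)),\tag{5}$$
$$\Big(\frac1N\sum_{x\in U_N\cap\Omega'}|\hat u(\hat x)-u(x)|^2\Big)^{1/2}\le CE(r).\tag{6}$$
*If $\|\ell\|_{C^2}\le M$, then $|\nabla\bar u(x)-\nabla\ell(x)|\le C_M\vartheta$.*

**Remark 6.** Suppose $k\ge\beta^{-2}$ and $r\le c\sqrt\beta\varepsilon$, so that $E(r)=O(r)$. With $\alpha=0$, the displacement can be amplified by a factor of order $\log(1/\beta)$ at any chosen target where the slope is bounded below. By (6), a single attack achieves this at no more than a fraction $O(\log^{-2}(1/\beta))$ of the points. With $\alpha=1$, the amplification is bounded at every interior point. This defense keeps the error bound $|u-\ell|\le C\varepsilon/\sqrt\beta$ on $\Omega'$, which holds for every $\alpha$ by Lemmas 11 and 14.

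For the classifier, we obtain the robustness radius of a prediction in terms of its margin.

**Corollary 7.** *Assume (A1–A5) with $\alpha=0$, $k\ge\beta^{-2}$ and $\|\ell\|_{C^2}\le M$. Fix $\gamma>0$, and let all constants, including $\vartheta_0$, depend also on $M$ and $\gamma$. With high probability the following holds at every $x\in U_N\cap\Omega'$ with $|\nabla\ell(x)|\ge\gamma$. If the margin $\delta_x=|u(x)-\frac12|$ lies in $(0,c\varepsilon/\sqrt\beta]$, then the infimum of the sizes of attacks that change the class of $x$ is*
$$\asymp\min\Big\{\frac{\delta_x}{\log(1/\beta)},\ \beta^{1/4}\sqrt{\delta_x\varepsilon}\Big\}.$$

The proofs test the equation for $\hat u-u$ against a smoothed Green's function of a screened Laplacian. The leading first-order term vanishes because $\nabla\eta$ is odd. The next term contains the Hessian of the Green's function and produces (4).

## 3 Computational Complexity Analysis

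The sum in (4) can be maximized one point at a time. Let $p=\nabla\bar u(x)\ne0$ and $\alpha<1$. For unlabeled $y$ with $\varepsilon\le|y-x|\le\varepsilon/\sqrt\beta$, set
$$\xi_y=\pm r\,\frac{p-d\,(p\cdot e)\,e}{|p-d\,(p\cdot e)\,e|},\qquad e=\frac{y-x}{|y-x|},\tag{7}$$
and leave the other points fixed. This attack attains $\omega^\pm$ up to $O(E(r))$. It is therefore asymptotically optimal when $|p|\ge c$, $\beta\to0$, $k\gg(\beta\log(1/\beta))^{-2}$ and $r\ll\varepsilon\sqrt\beta\log(1/\beta)$.

Given the graph and the clean solution, computing $p$ takes $O(k)$ vector operations and computing (7) takes $O(N)$. No further linear system has to be solved.

## 4 Conclusions

We determined how much Laplace learning amplifies displacements below the graph length scale, and identified the three attacks responsible. When $k\ge\beta^{-2}$ and $r\le c\sqrt\beta\varepsilon$, the amplification is logarithmic in the label rate with an explicit constant, and degree normalization makes it bounded.

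Our setting is narrower than that of Thorpe and Wang in three respects: the kernel is smooth, $\beta$ is confined to $[C\varepsilon^2,c]$, and the boundary layer contains $\log(1/\varepsilon)$ in place of $\log(\sqrt\beta/\varepsilon)$. For indicator kernels and nearest neighbor graphs the solution is a discontinuous function of the data, and we leave these cases open.

# Appendices

Appendix A proves Theorem 5. Appendix B constructs the two remaining attacks and proves Theorem 2 and Corollary 7.

## Appendix A. Proof of the Linear Response Theorem

### A.1 Rescaling and standard tools

We multiply all lengths and all values of $\ell,u,\hat u$ by $1/\varepsilon$, and keep the same names. The graph now has length scale $1$, and $r\le c_0$. The symbol $\varepsilon$ keeps its original value. Put
$$\lambda=\sqrt\beta,\qquad L=1/\lambda,\qquad\theta=\vartheta\lambda,\qquad\nu=(k\beta)^{-1/2}.$$
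We may assume $k\theta^2\ge1$, since otherwise the probability bound is vacuous. Then
$$\max\{\varepsilon,\beta\}\le\theta\le\lambda\le\vartheta,\qquad\nu\le\vartheta,\qquad L\le\min\{k,1/\varepsilon\},\qquad E=r+r\nu L+r^2L.$$
No constant in an $O(\cdot)$ below depends on $\vartheta$ or $c_0$.

We write $\rho$ for $\rho(\varepsilon\,\cdot)$, extended to $\mathbb R^d$ with $\rho\asymp1$ and $\operatorname{Lip}\rho=O(\theta)$. After subtracting a constant and truncating outside $\Omega$, we have $|\ell|\le C/\varepsilon$. The *smooth case* means that $\|\ell\|_{C^2}\le M$ before rescaling. In that case no truncation is needed, $\nabla^2\ell=O(\theta)$, and constants may depend on $M$.

To postpone boundary effects, we fill $\Omega^c$ with a continuum of points that are never moved. Let $U$ consist of $U_N$ and a copy of $\Omega^c$. Let $\Gamma$ consist of $\Gamma_N$ and a second copy of $\Omega^c$, and put $X=U\sqcup\Gamma$. The measure $\pi$ on $X$ gives mass $1/k$ to each sample point, and has densities $(1-\beta)\rho$ and $\beta\rho$ on the two copies. Elements of $X$ are denoted by their positions. Lemma 14 removes the filling.

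For a function $f$ on $U$ or $\mathbb R^d$, let $f^*(z)$ be the supremum of $|f|$ over a ball of constant radius about $z$. The radius may increase from line to line, which affects the estimates only by constant factors. With $q=2d$, define
$$\|f\|_0=\sup_z\Big(L^{-d}\int_{B(z,L)}|f|^q\Big)^{1/q},\qquad\|f\|_*=\|f^*\|_0,\qquad K_s(z)=\frac{(1+|z|)^{s-d}}{(1+\lambda|z|)^{3}}.$$
Convolution with a fixed Schwartz function is bounded in $\|\cdot\|_0$. We have $\int K_s\le CL^s$ for $s\in\{1,\frac32\}$, and $\int K_{-1}\le C$. The definition of $f^*$, and Hölder's inequality on cubes of side $L$, give
$$\|f\|_\infty\le CL^{1/2}\|f\|_*,\qquad K_1*|f|\le CL\|f\|_0.\tag{8}$$

We use the following standard results.

**(T1)** If $-\Delta f=\operatorname{div}\mathbf h+h$ on a ball $B_{2R}$, then
$$\|\nabla f\|_{L^q(B_R)}\le C\big(\|\mathbf h\|+R\|h\|+R^{-1}\|f\|\big),$$
with $L^q(B_{2R})$ norms on the right. If $\mathbf h=0$, then also $\|\nabla^2f\|_{L^q(B_R)}\le C(\|h\|+R^{-2}\|f\|)$. These are the interior Calderón–Zygmund estimates (Gilbarg and Trudinger, 2001, Ch. 9).

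**(T2)** Convolution with $\mathcal K=\nabla^2\Phi\,\mathbf 1_{\{1\le|z|\le L\}}$ is bounded on $L^q(\mathbb R^d)$, uniformly in $L$ (Stein, 1970, Ch. II).

**(T3)** Let $S=\sum_iZ_i$ be a sum of independent vectors in a separable seminormed space, with $\|Z_i\|\le a$ and $\sum_i\mathbb E\|Z_i\|^2\le s^2$. Then (Yurinskii, 1976)
$$\mathbb P\big(\big|\|S\|-\mathbb E\|S\|\big|>t\big)\le2e^{-ct^2/(s^2+at)}.$$

### A.2 The good event

The following field measures chance clustering of the labeled points:
$$\zeta(z)=\frac1\beta\int_\Gamma\nabla\tilde\eta(z-y)\,d\pi(y),\qquad\tilde\eta=(1-\alpha)\eta-\alpha\,\eta*\eta.$$

**Lemma 8.** *With high probability the following hold.*

*(i) For every $z$ and every $\phi\in C_c^\infty(B(z,20))$ with $\|\phi\|_{C^{d+2}}\le1$,*
$$\int_U\phi\,d\pi=\rho(z)\int\phi+O(\theta),\qquad\int_\Gamma\phi\,d\pi=\beta\rho(z)\int\phi+O(\vartheta\beta).$$

*(ii) $\beta L^{1/2}K_{3/2}*\zeta^*\le C(\nu+\theta)$ on $\mathbb R^d$.*

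*(iii) If $\alpha=0$ and $\mathcal B\subset\Omega$ is a ball of radius $R\in[C,L]$, then $\int_{U\cap\mathcal B}|\zeta|\,d\pi\ge c\nu R^d-C\theta L^d$.*

*Proof.* (i) For $z\in\mathbb Z^d$, take a smooth cutoff that equals $1$ on $B(z,20+d)$ and is supported in a cube of constant side. Multiply it by the Fourier modes of that cube, indexed by $j\in\mathbb Z^d$. By Bernstein's inequality, the integrals of the $j$th product over $U$ and $\Gamma$ are within $\theta(1+|j|)$ and $\vartheta\beta(1+|j|)$ of their means, except with probability $Ce^{-ck\theta^2(1+|j|)}$.

Sum these probabilities over $j$ and over the $O(\varepsilon^{-d})=O(N)$ cubes that meet $\Omega$. The Fourier coefficients of $\phi$ are $O((1+|j|)^{-d-2})$, so the errors are summable. This proves (i), because $\operatorname{Lip}\rho$ and $\beta$ are $O(\theta)$.

(ii) We have $\mathbb E\zeta=\nabla\tilde\eta*\rho=O(\theta)$. The field $\zeta_0=\zeta-\mathbb E\zeta$ and each of its derivatives have variance $O(\nu^2)$. Sobolev embedding gives $\mathbb E\zeta_0^*\le C\nu$.

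The weight $\mathsf w=\beta L^{1/2}K_{3/2}$ satisfies
$$\int\mathsf w\le C,\qquad\mathsf w\le\lambda,\qquad\int\mathsf w^2\le\beta^2L\int K_1\le C\lambda^2.$$
Apply (T3) to $\zeta_0$ in the seminorm $f\mapsto(\mathsf w*f^*)(x)$, with $a=C\lambda\nu^2$, $s^2=C\lambda^2\nu^2$ and $t=\theta$. The failure probability is at most $2e^{-ck\theta^2}$.

Take a union bound over the lattice points $x$ of a lattice cube of side $C/\varepsilon$ containing the support of $\zeta_0^*$. The bound extends to the whole cube, since $\mathsf w$ changes by a bounded factor over unit distances. It extends outside the cube, since $\mathsf w$ is radially decreasing.

(iii) Fix a nonzero $\phi\in C_c^\infty(B(0,\frac12))$ with $0\le\phi\le1$. For $i\in\mathbb Z^d$ with $B(i,3)\subset\Omega$, put
$$S_i=\int\phi(z-i)\zeta_1(z)\,dz=\nu^2\sum_{y\in\Gamma_N}\Theta(y-i),\qquad\Theta(y)=\int\phi(z)\,\partial_1\eta(z-y)\,dz.$$
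The function $\Theta$ is nonzero, being a convolution of nonzero compactly supported functions. Hence $S_i$ has variance $\asymp\nu^2$ and fourth central moment $O(\nu^4)$. It follows that $\mathbb E|S_i|\ge\frac12\mathbb E|S_i-\mathbb ES_i|\ge c\nu$.

Let $\mathcal Q$ be a cube of such lattice points, of side at most $L$. Apply (T3) to $L^{-d}\sum_{i\in\mathcal Q}|S_i|$, with $a=s^2=CL^{-d}\nu^2$ and $t=\theta$. Since $d\geq2$,
$$\sum_{i\in\mathcal Q}|S_i|\ge c\nu\,\#\mathcal Q-\theta L^d$$
except with probability $2e^{-ck\theta^2}$. There are $O(\varepsilon^{-d}L)=O(N)$ such cubes. By (i), $\|\zeta\|_{C^{d+2}}\le C$, and so $\int_U\phi(\cdot-i)\zeta_1\,d\pi=\rho(i)S_i+O(\theta)$. Sum the absolute values over a cube of side $\asymp R$ lying well inside $\mathcal B$. ∎

From now on we work on this event, and all arguments are deterministic. In particular, the test functions in (i) may depend on the data.

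### A.3 Estimates for the clean operator

Let $D(z)=\int_X\eta(z-y)\,d\pi(y)=\rho(z)+O(\theta)$. Put $\mu=D^{-\alpha}\pi$ and $m=\rho^{1-\alpha}$. For $\phi$ as in Lemma 8(i),
$$\int_U\phi\,d\mu=m(z)\int\phi+O(\theta),\qquad\int_\Gamma\phi\,d\mu=\beta m(z)\int\phi+O(\vartheta\beta).\tag{9}$$
The first formula also holds with $X$ in place of $U$. Unit balls have $\mu$-measure $\asymp1$ in $U$ and $\asymp\beta$ in $\Gamma$.

For bounded $v:U\to\mathbb R$ define
$$Av(x)=\int_U\eta(x-y)(v(x)-v(y))\,d\mu(y)+b(x)v(x),\qquad b(x)=\int_\Gamma\eta(x-y)\,d\mu(y).$$
Since $b\ge c\beta$, a Neumann series shows that $A$ is invertible on bounded functions, with inverse of norm at most $C/\beta$.

Let $[v](x)=\sup\{|v(x)-v(y)|:y\in U,\ |y-x|\le10\}$. For a bounded antisymmetric $F(x,y)$ that vanishes when $|x-y|>3$, write
$$\operatorname{Div}F(x)=\int_UF(x,y)\,d\mu(y),$$
and let $\|F\|_*$ be the norm of $x\mapsto\sup_y|F(x,y)|$.

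Put $\sigma=\int\eta(h)h_1^2\,dh$. The Fourier transform $\mathcal F\eta(\tau)$ is a Schwartz function, is less than $1$ for $\tau\ne0$, and is a power series in $|\tau|^2$ beginning $1-\frac\sigma2|\tau|^2$. Therefore $\frac\sigma2|\tau|^2\mathcal F\eta/(1-\mathcal F\eta)$ is the transform of a radial Schwartz function $\psi$ with $\int\psi=1$. For every bounded $w$,
$$-\tfrac\sigma2\Delta(\eta*w)=\psi*(w-\eta*w).\tag{10}$$
Let $Y(z)=\lambda^{d-2}Y_1(\lambda z)$ be the decaying fundamental solution of $-\frac\sigma2\Delta+\beta$. It is positive and strictly radially decreasing. Define $G=Y*\psi*\eta$.

We call a function $f$ *negligible* if $\int f^*\le C$.

**Lemma 9.** *We have $|G|\le CL^{1/2}K_{3/2}$, and $|\nabla^jG|\le CK_{2-j}$ for $j=1,2,3$. For $|z|\ge1$ and $j=0,1,2$, we have $|\nabla^j(G-Y)|\le CK_{1-j}$. The functions $\Delta G$ and $\frac\sigma2\nabla^2G-\mathcal K$ are negligible.*

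*Proof.* The Bessel kernel $Y$ satisfies
$$Y\le C|z|^{2-d}(\lambda|z|)^{-1/2}e^{-c\lambda|z|},\qquad|\nabla^jY|\le C|z|^{2-d-j}e^{-c\lambda|z|}\quad(j\ge1),$$
and $|\frac\sigma2\nabla^2Y-\nabla^2\Phi|\le C\lambda|z|^{1-d}$ for $|z|\le L$.

For $|z|\le1$, put all derivatives but one on $\psi*\eta$. For $|z|\ge1$, split $Y$ (or $\nabla Y$, when estimating derivatives) smoothly at radius $|z|/2$. The inner part contributes a rapidly decaying term. The outer part obeys the pointwise bounds above, and the mean value theorem gains one power of $|z|$ in $\nabla^j(G-Y)$ for $j=1,2$. Radial integration from infinity gives the case $j=0$.

The last assertion follows from these bounds and the identity $\frac\sigma2\Delta G=\beta G-\psi*\eta$. ∎

**Lemma 10.** *For bounded $v:U\to\mathbb R$ and $x_0\in U$,*
$$m(x_0)^2v(x_0)=\int_UG(x-x_0)Av(x)\,d\mu(x)+O\big(\vartheta\|v\|_*+\|Av\|_\infty\big).\tag{11}$$
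*If $Av=\operatorname{Div}F+f$ and $1\le R\le L$, then*
$$\|v\|_\infty\le C\big(L\|F\|_*+L^2\|f\|_\infty\big),\qquad\|[v]\|_*\le C\big(\|F\|_*+R\|f\|_\infty+R^{-1}\|v\|_\infty\big).\tag{12}$$

*Proof.* Define
$$w(z)=\int_U\eta(z-x)m(x)v(x)\,d\mu(x),\qquad S(z)=\int_U\eta(z-x)Av(x)\,d\mu(x).$$
By (9),
$$A[\eta(z-\cdot)](x)=m(x)(\eta-\eta*\eta+\beta\eta)(z-x)+\mathsf e(z,x)+O(\vartheta\beta)\,\eta(z-x).$$
Here $\mathsf e$ is the error from the integral over $U$. It is $O(\theta)$, vanishes for $|z-x|>4$, and satisfies $\int\mathsf e(z,x)\,dz=0$ exactly. It is therefore the $z$-divergence of an $O(\theta)$ field supported in $B(x,5)$. Such a field is given by the right inverse of the divergence of Bogovskiĭ (1979), whose kernel is $O(|z-z'|^{1-d})$.

Since $A$ is symmetric, we obtain
$$w-\eta*w+\beta w=S+\operatorname{div}\mathbf a+a_0,\qquad|\mathbf a|+|\operatorname{div}\mathbf a|\le C\theta v^*,\quad|a_0|\le C\vartheta\beta v^*.\tag{13}$$
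Put $\tilde w=\eta*w$. By (10),
$$\big(-\tfrac\sigma2\Delta+\beta\big)\tilde w=\psi*(S+\operatorname{div}\mathbf a+a_0)+\beta(\eta-\psi)*w.$$
The function $\eta-\psi$ has mean zero, so it is the divergence of a Schwartz field. As $\beta\le\theta$, it follows that
$$\big(-\tfrac\sigma2\Delta+\beta\big)\tilde w=\psi*S+\operatorname{div}\mathbf a'+a_0',\qquad\|\mathbf a'\|_0\le C\theta\|v\|_*,\quad\|a_0'\|_0\le C\vartheta\beta\|v\|_*.\tag{14}$$

On $U$, the definition of $A$ gives $w=m^2v-m\,Av+O(\theta v^*)$. Together with (13), this yields
$$m^2v=\tilde w+O\big((Av)^*+\theta v^*\big)\quad\text{on }U.\tag{15}$$
Since $q>d$, Hölder's inequality gives $|\nabla Y|*|h|\le CL\|h\|_0$ and $Y*|h|\le CL^2\|h\|_0$. Convolving (14) with $Y$ thus gives $\tilde w=Y*\psi*S+O(\vartheta\|v\|_*)$. Also $\theta\|v\|_\infty\le C\vartheta\|v\|_*$ by (8). This proves (11).

Now let $Av=\operatorname{Div}F+f$. By antisymmetry, $S=\operatorname{div}\tilde F+O(\|f\|_\infty)$, where
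$$\tilde F(z)=\frac12\iint_{U\times U}F(x,y)\,(y-x)\int_0^1\eta\big(z-y-t(x-y)\big)\,dt\,d\mu\,d\mu,\qquad\|\tilde F\|_0\le C\|F\|_*.$$
Hence $|Y*\psi*S|\le C(L\|F\|_*+L^2\|f\|_\infty)$. By (8), $\|Av\|_\infty$ obeys the same bound. Absorbing the term $\vartheta\|v\|_*$ in (11) gives the first estimate in (12).

For the second estimate, move $\beta\tilde w$ to the right side of (14). Apply (T1) on a cover by balls of radius $R$ with bounded overlap. Since $\theta\le1/R$ and $R\beta\le1/R$, this bounds $\|\nabla\tilde w\|_0$ by the required quantity. Morrey's inequality on balls of constant radius gives $\|[\tilde w]\|_*\le C\|\nabla\tilde w\|_0$. Now use (15) and $\operatorname{Lip}m=O(\theta)$. ∎

Until Lemma 14, $u$ denotes the bounded solution of the filled problem:
$$\int_X\eta(x-y)(u(x)-u(y))\,d\mu(y)=0\ \text{ for }x\in U,\qquad u=\ell\ \text{ on }\Gamma.$$
Its extension $\bar u=\eta*(u\mu)/(\eta*\mu)$ equals $u$ on $U$. Put $V=\eta*\bar u$ and $P=\nabla V$.

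**Lemma 11.** *The following hold.*

*(i) $u-\ell=O(L)$, $V-\ell=O(L)$ and $[u]\le C$. Also $u-V=O(\lambda)$ on $U$.*

*(ii) $|P|\le C$ and $|P(x)-P(y)|\le C(\lambda|x-y|)^{1/2}$.*

*(iii) There is $g$ with $\|g\|_*\le C\lambda$ such that, for $x,y\in U$ with $|x-y|\le10$,*
$$|u(y)-u(x)-P(x)\cdot(y-x)|+|P(y)-P(x)|\le g(x).$$

*(iv) $\nabla\bar u=P+O(\lambda^{1/2})$ on $U$.*

*(v) In the smooth case, $u-\ell=O(\vartheta L)$ and $\nabla\bar u=\nabla\ell+O(\vartheta)$ on $U$. For $x,y$ as in (iii), $u(y)-u(x)=\nabla\ell(x)\cdot(y-x)+O(\vartheta)$.*

*Proof.* We have
$$A(u-\ell)(x)=-\int_X\eta(x-y)(\ell(x)-\ell(y))\,d\mu(y).\tag{16}$$
This is $\operatorname{Div}F+f$ with $F=O(1)$ and $f=O(\beta)$. By (12), $\|u-\ell\|_\infty\le CL$ and $\|[u]\|_*\le C$. Hence $\bar u-\ell$ and $V-\ell$ are $O(L)$.

Fix $z$ and a point $x\in U\cap B(z,1)$. On $B(z,2)$, the derivatives of $\bar u$ of orders $1$ to $d+2$ are bounded by
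$$C\int_{B(z,4)}|u-u(x)|\,d\mu\le C\big([u]^*(z)+\lambda\big).$$
Apply (9) to $\phi(y)=\eta(z-y)(\bar u(z)-\bar u(y))$. Its Lebesgue integral is $(\bar u-V)(z)$, and its integral over $X$ is $\int_\Gamma\eta(z-y)(\ell-\bar u)(y)\,d\mu(y)$. Thus
$$|\bar u-V|\le C\beta\|\bar u-\ell\|_\infty+C\theta\big([u]^*+\lambda\big).\tag{17}$$

By (10) and (17), $\|\Delta V\|_0\le C\lambda$. Applying (T1) to $V-\ell(z)$ on $B(z,2L)$ gives $\|\nabla^2V\|_0\le C\lambda$ and $\|\nabla V\|_0\le C$. Morrey's inequality then gives (ii). By (8) and (17), $\bar u-V=O(1)$, so $[u]\le C$. Using (17) again completes (i).

Morrey's inequality gives (iii) with $g(x)=C\lambda+C\|\nabla^2V\|_{L^q(B(x,11))}$. For $x\in U$,
$$\nabla\bar u(x)=\frac{1}{\eta*\mu(x)}\int_X\nabla\eta(x-y)(u(y)-u(x))\,d\mu(y).\tag{18}$$
Now (iv) follows from (iii), (9) and $\|g\|_\infty\le C\lambda^{1/2}$.

In the smooth case, the right side of (16) is $O(\theta)$ by (9). So $u-\ell=O(\theta L^2)=O(\vartheta L)$, and (17) gives $\bar u-V=O(\theta)$. Hence $\Delta(V-\ell)=O(\theta)$ and $V-\ell=O(\vartheta L)$. The interior gradient estimate on balls of radius $L$ gives $P=\nabla\ell+O(\vartheta)$. Together with (18), this proves (v). ∎

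### A.4 Expansion of the attacked solution

We index attacked quantities by the original points, and put $v=\hat u-u$, which vanishes on $\Gamma$. Let $\hat D(x)=\int_X\eta(\hat x-\hat y)\,d\pi(y)$. Relative to $\mu$, the attack replaces $\eta(x-y)$ by the symmetric kernel
$$\eta(x-y)+\Lambda(x,y):=\eta(\hat x-\hat y)\Big(\frac{D(x)D(y)}{\hat D(x)\hat D(y)}\Big)^\alpha.$$
Here $\Lambda=O(r)$, and $\Lambda$ vanishes for $|x-y|>3$. The corresponding operator $\hat A$ has $\hat b\ge c\beta$, so $\hat u$ exists and is bounded.

Taylor expansion gives $\Lambda=\Lambda_1+O(r^2)$, where
$$\Lambda_1(x,y)=\nabla\eta(x-y)\cdot(\xi_x-\xi_y)-\alpha\,\eta(x-y)\,(a(x)+a(y))$$
and $a(x)=D(x)^{-1}\int_X\nabla\eta(x-z)\cdot(\xi_x-\xi_z)\,d\pi(z)$. By Lemma 8(i),
$$a(x)=-\frac1{m(x)}\int_U\nabla\eta(x-z)\cdot\xi_z\,d\mu(z)+O(\theta r).\tag{19}$$
Subtracting the equations for $u$ and $\hat u$ gives
$$Av(x)=-\int_X\Lambda(x,y)(\hat u(x)-\hat u(y))\,d\mu(y).\tag{20}$$

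For $x_0\in U$ and a symmetric kernel $\Xi$ vanishing for $|x-y|>3$, define
$$I(\Xi)=\int_U\int_XG(x-x_0)\,\Xi(x,y)\,(u(x)-u(y))\,d\mu(y)\,d\mu(x).$$
Write $I=I_U+I_\Gamma$ according to whether $y\in U$ or $y\in\Gamma$. By symmetry,
$$I_U(\Xi)=\frac12\iint_{U\times U}\Xi(x,y)\big(G(y-x_0)-G(x-x_0)\big)(u(y)-u(x))\,d\mu\,d\mu.\tag{21}$$
Lemmas 9 and 11 give
$$|I_U(\Xi)|\le CL\|\Xi\|_\infty,\qquad|I_\Gamma(\Xi)|\le C(1+\|u-\ell\|_\infty)\|\Xi\|_\infty.\tag{22}$$

**Lemma 12.** *We have $\lambda\|v\|_\infty+\|[v]\|_*\le Cr$, and*
$$m(x_0)^2v(x_0)=-I(\Lambda)+O\big(r+rL\|[v]\|_*+r\|v\|_\infty+\vartheta\|v\|_*\big).\tag{23}$$

*Proof.* Split (20) into its integrals over $U$ and $\Gamma$. This gives $Av=\operatorname{Div}F+f$ with
$$\|F\|_*\le Cr(1+\|[v]\|_*),\qquad\|f\|_\infty\le Cr\beta(L+\|v\|_\infty).$$
By (12) with $R=L$, the finite quantity $t=\lambda\|v\|_\infty+\|[v]\|_*$ satisfies $t\le Cr(1+t)$. For small $c_0$ this gives $t\le Cr$.

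Insert (20) into (11) and write $\hat u=u+v$. Symmetrizing as in (21) and using (8), the terms containing $v$ are $O(rL\|[v]\|_*+r\|v\|_\infty)$. Finally, $\|Av\|_\infty\le Cr(1+L^{1/2}\|[v]\|_*)$. ∎

The next lemma contains the cancellation. Put $Q(z)=G(z-x_0)(V-\ell)(z)$ and
$$H(x_0)=-\frac{2(1-\alpha)}{\rho(x_0)}\int_U\xi_y\cdot\mathcal K(y-x_0)P(x_0)\,d\pi(y),\qquad J(x_0)=\beta\int_U\rho^{-\alpha}Q\;\xi\cdot\zeta\,d\mu.$$

**Lemma 13.** *We have $I_U(\Lambda_1)=-m(x_0)^2H(x_0)+O(r)$ and $I_\Gamma(\Lambda_1)=J(x_0)+O(r)$.*

*Proof.* Take $x_0=0$, and write $\simeq$ for equality up to a negligible function. The functions $K_1g$, $\theta K_1$ and $K_{-1}$ are negligible, the first by (8).

*The unlabeled part.* By (21),
$$I_U(\Lambda_1)=\int_U\xi\cdot T_1\,d\mu-\alpha\int_Ua\,T_0\,d\mu,$$
where
$$T_j(x)=\int_U(\nabla^j\eta)(x-y)\,(G(y)-G(x))\,(u(y)-u(x))\,d\mu(y).$$
Put $h=y-x$. Replace $u(y)-u(x)$ by $P(x)\cdot h$, expand $G$ to second order at $x$, and apply (9). The three errors are $O(K_1g)$, $O(K_{-1})$ and $O(\theta K_1)$. Therefore
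$$T_1\simeq-m\int\nabla\eta(h)\Big(\nabla G\cdot h+\tfrac12h\cdot\nabla^2G\,h\Big)(P\cdot h)\,dh.$$
The term containing $\nabla G$ is odd in $h$ and vanishes. Integrating the other term by parts gives
$$T_1\simeq\sigma m\big(\nabla^2G\,P+\tfrac12\Delta G\,P\big)\simeq\sigma m\,\nabla^2G\,P.$$
In the same way, $T_0\simeq\sigma m\,\nabla G\cdot P$. By (19) and Fubini's theorem,
$$\int_Ua\,T_0\,d\mu=-\sigma\int_U\xi_z\cdot\int_U\nabla\eta(x-z)\,(\nabla G\cdot P)(x)\,d\mu(x)\,d\mu(z)+O(r).$$
In the inner integral, replace $P(x)$ by $P(z)$, expand $\nabla G$ to first order at $z$, and apply (9). The errors are of the same three kinds, and the result is $\simeq-m\nabla^2G\,P$. Hence
$$I_U(\Lambda_1)=(1-\alpha)\,\sigma\int_Um\;\xi\cdot\nabla^2G\,P\,d\mu+O(r).$$

By Lemma 9 we may replace $\sigma\nabla^2G$ by $2\mathcal K$. For $1\le|y|\le L$, Lemma 11(ii) gives
$$(mD^{-\alpha}P)(y)=\frac{m(0)^2}{\rho(0)}P(0)+O\big((\lambda|y|)^{1/2}\big).$$
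Since $|\mathcal K(y)|(\lambda|y|)^{1/2}$ is negligible, the first claim follows.

*The labeled part.* Now $x\in U$ and $y\in\Gamma$, and integration in $y$ contributes a factor $O(\beta)$. Since $\int Q^*\le CL^3$, the function $\theta\beta Q$ is negligible. We may therefore discard the error in (19), and the errors made by applying (9) to integrals over $U$.

After inserting (19), each term of $\Lambda_1$ contains $\xi$ at a single point $z$ within distance $5$ of $x$ and $y$. By Lemma 11,
$$G(x)(u(x)-\ell(y))=Q(z)+O\big(LK_1(z)+L^{1/2}K_{3/2}(z)\big).$$
This error is negligible after multiplication by $\beta$.

The term $-\nabla\eta(x-y)\cdot\xi_y$ now contributes $O(r)$, because its integral in $x$ is $O(\theta r)$. Up to $O(r)$, each of the other three terms has the form
$$\int_UQ(z)\,\xi_z\cdot\int_\Gamma\nabla\varphi(z-y)\,d\mu(y)\,d\mu(z).$$
For $\nabla\eta(x-y)\cdot\xi_x$ we have $\varphi=\eta$. For the terms containing $a(y)$ and $a(x)$, integration in $x$ by (9) gives $\varphi=-\alpha\eta$ and $\varphi=-\alpha\,\eta*\eta$, respectively. These three functions sum to $\tilde\eta$, and
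$$\int_\Gamma\nabla\tilde\eta(z-y)\,d\mu(y)=\beta\rho(z)^{-\alpha}\zeta(z)+O(\theta\beta).$$
This proves the second claim. ∎

Combining Lemmas 12 and 13, and applying (22) to $\Lambda-\Lambda_1$, we obtain
$$v=H-m^{-2}J+O\big(r+r^2L+\vartheta\|v\|_*\big)\quad\text{on }U.\tag{24}$$
By Lemma 8(ii), $|J|\le CrL(\nu+\theta)\le CE$.

We next show that $\|H\|_*\le Cr$. The oscillation of $\mathcal K$ over balls of constant radius has bounded integral. So for $|x_0-z|\le C$,
$$\int_U\mathcal K(y-x_0)\,\xi_y\,d\pi(y)=(\mathcal K*\tilde\xi)(z)+O(r),\qquad\tilde\xi=\eta*(\xi\,\pi|_U)=O(r).$$
On a ball of radius $L$, the convolution depends only on the values of $\tilde\xi$ in the doubled ball. The claim follows from (T2) and $|P|\le C$.

Taking the norm $\|\cdot\|_*$ in (24) and absorbing the last term, we conclude that
$$\|v\|_*\le CE,\qquad v=H+O(E),\qquad\|v\|_\infty\le C(r\log L+E).\tag{25}$$

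### A.5 Removing the filling

**Lemma 14.** *Let $u^0$ and $\hat u^0$ be the clean and attacked solutions on the sample alone, and let $v^0=\hat u^0-u^0$. At sample points within distance $2$ of $\Omega'$, we have $|u^0-u|\le\varepsilon$ and $|v^0-v|\le\varepsilon r$.*

*Proof.* By (A1), $\int_\Omega\eta(x-y)\,dy\ge c$ for $x\in\Omega$. By Lemma 8(i), every sample point therefore has degree $\asymp1$ and labeled degree $\asymp\beta$ in the sample alone, both before and after the attack. So $u^0$ and $\hat u^0$ are well defined. The maximum principle gives $|u|,|u^0|\le C/\varepsilon$ and $|v|,|v^0|\le Cr/(\varepsilon\beta)$.

Let $f$ be bounded on $U$, and put $\phi(x)=e^{-c_1\lambda|x-x_0|}$. We use the identity
$$(f(x)-f(y))\big(\phi^2f(x)-\phi^2f(y)\big)=\big(\phi f(x)-\phi f(y)\big)^2-f(x)f(y)\big(\phi(x)-\phi(y)\big)^2.$$
It gives
$$\int_U\phi^2f\,\hat Af\,d\mu\ge(c-Cc_1^2)\,\beta\int_U\phi^2f^2\,d\mu.$$
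For small $c_1$, it follows that $\|\phi f\|_{L^2(\mu)}\le C\beta^{-1}\|\phi\hat Af\|_{L^2(\mu)}$. Also $|f(x_0)|\le C|\hat Af(x_0)|+C\|\phi f\|_{L^2(\mu)}$. Since $L\le1/\varepsilon$,
$$|f(x_0)|\le\varepsilon^{-C}\sup_{x\in U}e^{-c\lambda|x-x_0|}\,|\hat Af(x)|.\tag{26}$$
Taking $\xi=0$ gives the same bound for $A$.

Extend $u^0$ and $v^0$ by zero to the rest of $U$, and put $t(x)=\operatorname{dist}(x,\Omega^c)$. The filled and unfilled equations coincide where $t\ge10$. So $A(u^0-u)$ vanishes there, and it is $O(1/\varepsilon)$ elsewhere. By (26), $|u^0-u|\le\varepsilon^{-C}e^{-c\lambda t}$.

Next, $\hat Av(x)=-\int_X\Lambda(x,y)(u(x)-u(y))\,d\mu(y)$. Where $t\ge10$, the same equation holds for $v^0$ and $u^0$. Using the maximum principle bounds where $t<10$, we get $|\hat A(v^0-v)|\le r\varepsilon^{-C}e^{-c\lambda t}$ everywhere. By (26), $v^0-v$ obeys a bound of the same form. Take $C_0$ large. ∎

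*Proof of Theorem 5.* By Lemmas 11(iv) and 14, the gradient of the out-of-sample extension of $u^0$ is $P+O(\lambda^{1/2})$ on $U_N\cap\Omega'$. Substituting it for $P$ changes $H$ by $O(r\lambda^{1/2}\log L)=O(r)$. Thus (25) and Lemma 14 give (4) after undoing the rescaling. The statements about $\nabla\bar u$ follow from Lemmas 11 and 14.

For (6), cover $\Omega$ by balls of radius $L\le1/\varepsilon$. This gives
$$\frac1N\sum_{U_N\cap\Omega'}v^2\le C\varepsilon^d\int_\Omega(v^*)^2\le C\|v\|_*^2\le CE^2.$$

For (5), the maximum of $\pm H(x_0)$ over attacks of size $r$ is
$$\frac{2(1-\alpha)r}{\rho(x_0)}\int_U|\mathcal K(y-x_0)P(x_0)|\,d\pi(y).$$
For a fixed vector $p$ and $e=z/|z|$,
$$|\nabla^2\Phi(z)\,p|=\frac{\sqrt{|p|^2+d(d-2)(p\cdot e)^2}}{|S^{d-1}|\,|z|^d},$$
which is smooth away from $0$. Apply Lemma 8(i) with a partition of unity at unit scale. Cells meeting the two boundary spheres contribute $O(1)$. The sampling errors contribute $O(\theta\log L)$, and the variation of $\rho$ contributes $O(\theta L)$. The integral is therefore $\rho(x_0)\kappa_d|P(x_0)|\log L+O(1)$. Since $2\log L=\log(1/\beta)$, this proves (5). ∎

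## Appendix B. Proofs of the Lower Bounds

We keep the rescaled units, take $\alpha=0$, and fix $x_0\in U_N\cap\Omega'$. Thus $\mu=\pi$ and $m=\rho$. Translate so that $x_0=0$. Both attacks below move only unlabeled points in $B(0,2L)\subset\Omega$. By Lemma 14, it suffices to analyze them in the filled problem.

**Lemma 15 (Exploiting the sample).** *For $\ell(y)=\min\{|y|,L\}$,*
$$\omega(x_0,r;\ell)\ge c\,r\nu L-C(r+r^2L).$$

*Proof.* Take $|h|=c_1L$, with $c_1$ small. By Lemma 11(ii),
$$|V(h)+V(-h)-2V(0)|\le Cc_1^{1/2}|h|\le|h|.$$
The same second difference of $\ell$ equals $2|h|$. So $|V-\ell|\ge|h|/4$ at one of the points $0,\pm h$.

Since $V-\ell$ is Lipschitz, there is a ball $\mathcal B\subset B(0,2L)$ of radius $c_2L$, at distance at least $c_2L$ from $0$, on which $|V-\ell|\ge cL$. On this ball Lemma 9 gives $G\ge Y-CK_1\ge cL^{2-d}$, because $L\ge1/\vartheta_0$ is large. Hence $|Q|\ge cL^{3-d}$ on $\mathcal B$.

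At the points of $U\cap\mathcal B$ where $\zeta\ne0$, set $\xi=r\operatorname{sign}(Q)\,\zeta/|\zeta|$. Leave all other points fixed. Then $H(0)=O(r)$. By Lemma 8(iii),
$$J(0)\ge cr\beta L^{3-d}\int_{U\cap\mathcal B}|\zeta|\,d\pi\ge c\,r\nu L-Cr.$$
Now apply (24) and (25). The error $C\vartheta r\nu L$ is absorbed when $\vartheta_0$ is small. ∎

**Lemma 16 (Layering).** *In the smooth case, suppose $|\nabla\ell(x_0)|\ge\gamma$. If $c_0$ and $\vartheta_0$ are small, depending on $M$ and $\gamma$, then for both signs*
$$\omega^\pm(x_0,r;\ell)\ge c\,r^2L-C(r+\vartheta r\nu L).$$

*Proof.* Choose coordinates in which $\nabla\ell(0)=\gamma'\mathbf e_1$, with $\gamma'\ge\gamma$. Fix a nonzero smooth $\chi$ with $0\le\chi\le1$, supported either in $B(\mathbf e_1,\frac12)$ or in $B(-\mathbf e_1,\frac12)$. Consider the two attacks $\xi$ and $-\xi$, where
$$\xi_y=r\,\chi(y/L)\sin(y_2/2)\,\mathbf e_2\ \text{ on }U,\qquad\xi=0\ \text{ on }\Gamma.$$
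Put $s=\sqrt\vartheta+r$. By (25), both attacks satisfy $\|v\|_\infty\le CsrL$.

*Step 1: both attacks satisfy $\|[v]\|_*\le Cr\sqrt s$.* For $x,y\in U$ in the support of $\Lambda$, Lemma 11(v) and $\nabla^2\ell=O(\theta)$ give
$$u(x)-u(y)=\gamma'(x_1-y_1)+O(\vartheta).\tag{27}$$
By (20) and Lemma 12, we therefore have $Av=\operatorname{Div}F+f$, with $\|F\|_*\le C(r\vartheta+r^2)$ and
$$f(x)=-\gamma'\int_U\Lambda(x,y)(x_1-y_1)\,d\mu(y)+O(r\lambda).$$
The integrand is smooth in $y$, with derivatives $O(r)$. By (9), replacing $\mu$ by $\rho(x)\,dy$ costs $O(r\theta)$. Replacing $\chi(y/L)$ by $\chi(x/L)$ costs $O(r\lambda)$. The integrand is then odd in $y_1-x_1$, so $f=O(r\lambda)$. The claim follows from (12) with $R=\sqrt s\,L\in[1,L]$.

*Step 2: the first-order terms cancel.* Let $v_+$ and $v_-$ be the responses to $\xi$ and $-\xi$. Their kernels are $\pm\Lambda_1+\Lambda_2+O(r^3)$, where
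$$\Lambda_2(x,y)=\tfrac12\,\partial_2^2\eta(x-y)\,|\xi_x-\xi_y|^2.$$
By (22) and Lemma 11(v), $I_\Gamma(\Lambda_2)=O(\vartheta r^2L)$. Averaging (23) over the two attacks gives
$$\rho(0)^2\,\frac{v_+(0)+v_-(0)}2=-I_U(\Lambda_2)+O\big(\sqrt s\,r^2L+r+\vartheta r\nu L\big).\tag{28}$$

*Step 3: the second-order term.* Put $h=y-x$. The integrand in (21) is $O(r^2L^{1-d})$ and is supported where $|x|\asymp L$. In this region,
$$G(y)-G(x)=\nabla Y(x)\cdot h+O(L^{-d}),\qquad\chi(y/L)=\chi(x/L)+O(\lambda),\qquad\rho=\rho(0)+O(\vartheta).$$
Make these substitutions and (27). The resulting integrand is smooth at unit scale, so we may apply (9) in $y$ and then, with a partition of unity, in $x$. Up to an error $O(\vartheta r^2L)$, we find that $I_U(\Lambda_2)$ equals
$$\frac{\gamma'\rho(0)^2r^2}4\iint\chi(x/L)^2\,\partial_2^2\eta(h)\Big(\sin\frac{x_2+h_2}2-\sin\frac{x_2}2\Big)^2(\nabla Y(x)\cdot h)\,h_1\,dh\,dx.$$
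By parity in $h_1$, only the term $\partial_1Y(x)\,h_1^2$ survives. The squared difference of sines equals
$$\Big(1-\cos\frac{h_2}2\Big)\Big(1+\cos\Big(x_2+\frac{h_2}2\Big)\Big).$$
After one integration by parts in $x_2$, its oscillating part contributes $O(r^2)$. For the remaining part,
$$c_\eta:=\int\partial_2^2\eta(h)\,h_1^2\Big(1-\cos\frac{h_2}2\Big)dh=\frac14\int\eta(h)\,h_1^2\cos\frac{h_2}2\,dh>0,$$
because $|h_2|\le2$ on the support of $\eta$. By the scaling of $Y$,
$$I_U(\Lambda_2)=\tfrac14\gamma'\rho(0)^2c_\eta\,r^2L\int\chi^2\,\partial_1Y_1+O(\vartheta r^2L).$$
The last integral is negative when $\chi$ is supported near $\mathbf e_1$, and positive when it is supported near $-\mathbf e_1$. For small $s$, (28) shows that the average of $v_+(0)$ and $v_-(0)$ satisfies the claimed bound with either prescribed sign. Hence so does one of the two attacks. ∎

*Proof of Theorem 2.* The upper bound follows from (5). For the lower bound, write $\bar\omega=\sup_\ell\omega(x_0,r;\ell)$, with only unlabeled points allowed to move.

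Fix, before rescaling, a bounded smooth $1$-Lipschitz function that equals $y_1$ near $\Omega$. Apply Lemma 16 and the attack (7) to this label function, and apply Lemma 15 to its own. This gives
$$r^2L\le C(\bar\omega+r+\vartheta r\nu L),\qquad r\nu L\le C(\bar\omega+r+r^2L),\qquad r\log L\le C(\bar\omega+E).$$
For small $\vartheta_0$, the first two inequalities imply $E\le C(\bar\omega+r)$. The third then gives $r\log L+E\le C(\bar\omega+r)$. Since $L\ge1/\vartheta_0$, the term $Cr$ is absorbed by $r\log L$. Undoing the rescaling proves (2). ∎

*Proof of Corollary 7.* Here $\nu L\le1$. By Lemma 16, (5) and $|\nabla\bar u(x)|\ge\gamma/2$, both signs satisfy
$$r^2L\le C(\omega^\pm+r),\qquad r\log L\le C(\omega^\pm+r+r^2L).$$
Absorbing $Cr$ as before, and using (5) for the upper bound, we get $\omega^\pm\asymp r\log L+r^2L$ for $r\le c_0$.

Take the sign that points from $u(x)$ toward the threshold. The class cannot change when this sensitivity is below the margin, and some attack changes it when the sensitivity exceeds the margin. Solving for $r$ and undoing the rescaling gives the result. ∎
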